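# The Depth Within Reach of a Random Neural Net: Occam's Razor, Convergent Guessing, and Backpropagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural net is trained by moving its weights away from random initial values, and the squared distance $k$ that they move is a natural simplicity measure. For a net of width $W$, it is known that $k\ll\sqrt W$ gives a linear model. This paper describes the remaining range, up to $k\approx W$, for nets of any fixed depth with sigmoidal or smooth ramp activations. Every net within squared distance $k\ll W^{(D+1)/(D+2)}$ of its initial weights is close, on almost all questions, to a net with only $D$ hidden layers acting on low-degree polynomials. This holds however the weights were found. Conversely, every small net of the latter kind is within reach once $k\gg W^{D/(D+1)}$. The cost of depth is therefore a staircase, with exponents $0,\frac12,\frac23,\frac34,\dots$. The same staircase governs the number of examples needed for convergent guessing, and it bounds from below the running time of backpropagation.

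## Introduction

Wolpert [19] related two principles of induction. *Occam's razor* recommends the simplest explanation of a learning set. *Convergent guessing* holds when a randomly chosen explanation becomes accurate as the learning set grows. He proved that the second implies the first, using a simplicity measure constructed from the guessing distribution itself.

The larger aim was to explain why the simplicity measures in ordinary use work. His sections 2.3 and 3.1 argue heuristically that such measures track the guessing distribution, so that constrained nets and typical nets should generalize in the same circumstances. Neither side of this comparison could be calculated.

This paper calculates both sides for wide nets, to leading order in the exponent. Simplicity is measured by the squared distance from the random initial weights, as in [15]. This measure depends on neither the learning set nor the question, and it is controlled by the time for which backpropagation runs.

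The main result is an approximation theorem. Say that a net has *level* $D$ if it has $D$ hidden layers whose inputs are polynomials of low degree. Then every net within squared distance $k$ of the initial weights has a level $D$ approximation with error

$$\sqrt k\,(k/W)^{(D+1)/2},$$

up to logarithmic factors. The resulting thresholds do not depend on how many layers the architecture has. The theorem is uniform over the whole ball, so it applies to every training procedure and every amount of data. A construction attains the same thresholds.

The case $D=0$ is essentially the known linearization of wide nets [6, 11, 12]. Bai and Lee [3] go beyond it, for one hidden layer, by Taylor expansion in the weights. For our activations, such an expansion of bounded order remains at level 0. We instead apply Newton's method to the forward pass, a device used for parallel evaluation in [7]. The new step is a bound on its rate of convergence that holds throughout the ball. That an untrained net is close to a low-degree polynomial was observed in [9].

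On the side of convergent guessing, the simplicity bias of random nets is studied in [14]. Under other priors, [4] and [13] show that typical nets learn a narrow teacher from a number of examples roughly linear in $W$. Rubin, Davidovich, and Ringel [16] argue heuristically that a fractional power of $W$ neurons should specialize, for example $\sqrt W$ with one hidden layer. Our construction uses that mechanism. The different mean-field scaling is treated in [17].

Section 1 sets up the formalism. Section 2 proves the approximation theorem, and section 3 proves its converse. Section 4 draws the consequences for Occam's razor, convergent guessing, and backpropagation. Two auxiliary calculations are left to the appendices. Standard facts about Gaussian processes and concentration are taken from [18].

## 1. Nets, simplicity, and levels

### 1.1 The architecture

A *question* is a vector $x\in\mathbb R^d$ with $|x|\le1$. A *defining set* is a list of weight matrices $\phi=(A_1,\dots,A_{L+1})$. Writing $\bar h=(h,1)$, put

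$$h_0=x,\qquad g_l=A_l\bar h_{l-1},\qquad h_l=W^{-1/2}\sigma(g_l),\qquad F_\phi(x)=g_{L+1}.\tag{1.1}$$

The preactivations $g_1,\dots,g_L$ lie in $\mathbb R^W$, and $g_{L+1}$ is a scalar. Scalar functions act on vectors coordinate by coordinate. We require two things of $\sigma$.

**(1.2)** It is real on the real axis, and holomorphic with bounded derivative on a strip $|\mathrm{Im}\,z|<a$.

**(1.3)** $\sigma(t)>\sigma(-t)$ for $t>0$. Moreover, either $\sigma(t)-\max(t,0)$ is bounded, or $\sigma$ tends at rate $O(1/|t|)$ to distinct finite limits at $\pm\infty$.

Both hold for tanh, the logistic function, erf, softplus, GELU, and SiLU. By Cauchy's estimates, (1.2) bounds each derivative of positive order on the real axis.

Throughout, $2\le d\le W$ and $W\ge8$. The letters $C$ and $c$ denote positive constants depending only on $L$ and $\sigma$, which may change from line to line. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$ norm, and $\|\cdot\|$ for the operator norm.

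### 1.2 Two costs of a parent function

Under the *prior*, all weights are independent standard Gaussians. Draw initial weights $\phi^\circ=(A_l^\circ)$ from the prior. Our simplicity measure is

$$S(\phi)=|\phi-\phi^\circ|^2 .$$

Let $X=\{\pm d^{-1/2}\}^d$. Fix a *parent function* $f:X\to\{\pm1\}$ and any distribution $\nu$ on $X$. A net *misses* $x$ if $f(x)F_\phi(x)<1$, and $\mathrm{err}(\phi)$ is the $\nu$-probability of a miss. Define

$$S_\varepsilon=\operatorname*{median}_{\phi^\circ}\ \inf\{S(\phi):\mathrm{err}(\phi)\le\varepsilon\},\qquad I_\varepsilon=-\log\Pr\nolimits_{\rm prior}[\mathrm{err}(\phi)\le\varepsilon].$$

The first is the cost of $f$ according to the razor. The second is its cost according to the guessing distribution.

The distance to a set is a 1-Lipschitz function. If its median is $M$, Gaussian concentration shows that the set has probability at most $e^{-M^2/2}$. Hence

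$$S_\varepsilon\le 2I_\varepsilon.\tag{1.4}$$

There is no general inequality in the other direction, since a set of tiny probability can pass close to every point.

### 1.3 Levels

A *level $D$ net of degree $r$ and size $s$* has as inputs at most $s$ polynomials in $x$ of degree at most $r$. These feed $D$ hidden layers, each with at most $s$ neurons $t\mapsto\max(t,0)$, followed by an affine output. All weights, biases, and polynomial coefficients are at most $s$ in absolute value. In particular, a level 0 net is a polynomial.

## 2. Why a simple net is a shallow net

This section uses (1.2) but not (1.3). Fix $0\le D\le L$, $1\le k\le W$, and $\log W\le T\le W$. Put

$$\eta=\sqrt{k/W},\qquad \rho_i=\eta^i\sqrt k .$$

Here $Q$ denotes any quantity bounded by $T^C$, and *the ball* is $\{\phi:S(\phi)\le k\}$.

### 2.1 An intuitive account

A budget of $k$ can change about $k$ neurons by an amount of order one. Random weights spread what these neurons compute thinly over the next layer. To concentrate it on one neuron of that layer costs about $W/k$. So only $k^2/W$ neurons can perform a second nonlinear operation, only $k^3/W^2$ a third, and so on. For $D$ successive operations to reach the output, we need $k^{D+1}/W^D\ge1$.

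This account overlooks the fact that training sees $\phi^\circ$. A change can be aligned with the later random weights, which then concentrate it at no cost. We must show that the *result* of a nonlinear operation cannot be aligned in this way. The reason will be that such results range over a set of effective dimension about $k$.

### 2.2 Newton's method for the forward pass

Fix a question $x$ and any $\phi$ in the ball. Write (1.1) as

$$g_{l+1}=M_{l+1}\sigma(g_l)+b_{l+1},$$

where $M_{l+1}$ is $W^{-1/2}A_{l+1}$ without its last column. Then $\|M_{l+1}-M^\circ_{l+1}\|\le\eta$.

Let $g^{(-1)}=g^\circ$ be the forward pass of $\phi^\circ$. For $i\ge0$, set $g_1^{(i)}=g_1$ and

$$g^{(i)}_{l+1}=M_{l+1}\Big[\sigma(g_l^{(i-1)})+\sigma'(g_l^{(i-1)})\big(g_l^{(i)}-g_l^{(i-1)}\big)\Big]+b_{l+1}.\tag{2.1}$$

Define the errors $e_l^{(i)}=g_l-g_l^{(i)}$ and the remainder $R(g,e)=\sigma(g+e)-\sigma(g)-\sigma'(g)e$. Subtracting (2.1) from the true recursion gives

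$$e^{(i)}_{l+1}=M_{l+1}y_l^{(i)},\qquad y_l^{(i)}=\sigma'(g_l^{(i-1)})\,e_l^{(i)}+R\big(g_l^{(i-1)},e_l^{(i-1)}\big).\tag{2.2}$$

For scalar arguments,

$$|R|\le C\min(e^2,|e|),\qquad|\partial_eR|\le C\min(|e|,1),\qquad|\partial_gR|\le Ce^2.\tag{2.3}$$

We shall impose a bounded number of conditions on $\phi^\circ$, and call $x$ *typical* if all of them hold. Their constants can be chosen so that the total failure probability is at most $e^{-T}$. The first conditions are that $\|A_l^\circ\|\le C\sqrt W$ for all $l$, which implies $|h_l^\circ|\le C$, and that every coordinate of every $g_l^\circ$ is at most $C\sqrt T$ in absolute value.

Induction on $l$ gives $|e_l^{(-1)}|\le C\sqrt k$. By (2.2), the same bound holds for $e_l^{(i)}$ with $i\le D$. Therefore

$$|g_l^{(i)}-g_l^\circ|\le C\sqrt k .\tag{2.4}$$

### 2.3 Thin sets

The *Gaussian width* of $Y\subset\mathbb R^W$ is $w(Y)=E\sup_{y\in Y}|\xi\cdot y|$, where $\xi$ is a standard Gaussian vector. Call $Y$ *$\rho$-thin* if

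$$\sup_{y\in Y}|y|\le\rho\qquad\text{and}\qquad w(Y)\le\rho\sqrt k .$$

We need four properties.

**(a)** The sum of a $\rho$-thin set and a $\rho'$-thin set is $(\rho+\rho')$-thin. By the Sudakov–Fernique inequality, a matrix of norm at most $C$ maps a $\rho$-thin set to a $C\rho$-thin set.

**(b)** The Euclidean ball of radius $\eta\rho$ is $\rho$-thin, since its width is at most $\eta\rho\sqrt W$.

**(c)** The set $\{y:|y|\le\rho,\ |y|_1\le\rho\sqrt k\}$ is $Q\rho$-thin, since $E\max_j|\xi_j|\le C\sqrt{\log W}$.

**(d)** Let $Y$ be $\rho$-thin and independent of $M_l^\circ$. Then, except with probability $e^{-CT}$, for every $y\in Y$ the $\lceil k\rceil$ largest coordinates of $M_l^\circ y$ have joint norm at most $Q\eta\rho$. For $l=L+1$ this bounds the single coordinate.

To prove (d), let $Z$ be the set of unit vectors with at most $\lceil k\rceil$ nonzero coordinates. Its width is at most $C\sqrt{k\log W}$. Chevet's inequality gives

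$$E\sup_{z\in Z,\,y\in Y}z\cdot M_l^\circ y\le W^{-1/2}\big(w(Y)+\rho\,w(Z)\big)\le Q\eta\rho .$$

The supremum is a $(\rho/\sqrt W)$-Lipschitz function of the Gaussian entries. Concentration therefore adds at most $C\rho\sqrt{T/W}\le Q\eta\rho$.

### 2.4 The rate of convergence

We now prove the following claim.

**(2.5)** For $0\le i\le D$ and $1\le l\le L$, there are $Q\rho_i$-thin sets $\mathcal E_l^{(i)}$ and $Y_l^{(i)}$, determined by $x$ and $A_1^\circ,\dots,A_l^\circ$ alone. They contain $e_l^{(i)}$ and $y_l^{(i)}$, respectively, for every $\phi$ in the ball. The $\lceil k\rceil$ largest coordinates of any element of $\mathcal E_l^{(i)}$ have joint norm at most $Q\rho_{i+1}$.

**Proof.** We use induction on $l$, treating all $i$ together. Take $\mathcal E_1^{(i)}=\{0\}$.

Given $Y_l^{(i)}$, let $\mathcal E_{l+1}^{(i)}$ be the sum of $M^\circ_{l+1}Y_l^{(i)}$ and a ball of radius $Q\eta\rho_i$. It contains $e_{l+1}^{(i)}$ by (2.2), and it is thin by (a) and (b). Since $Y_l^{(i)}$ is independent of $A^\circ_{l+1}$, property (d) gives the assertion about the largest coordinates. We add this instance of (d) to the definition of typical.

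It remains to construct $Y_l^{(i)}$ from the sets $\mathcal E_l$. Dropping the subscript $l$, write

$$y^{(i)}=\sigma'(g^\circ)e^{(i)}+\big[\sigma'(g^{(i-1)})-\sigma'(g^\circ)\big]e^{(i)}+R\big(g^{(i-1)},e^{(i-1)}\big).$$

By (a), it suffices to place each term in a $Q\rho_i$-thin set determined by the first $l$ layers.

The first term lies in the image of $\mathcal E^{(i)}$ under a bounded diagonal matrix determined by those layers, so (a) applies.

The second term has Euclidean norm at most $Q\rho_i$. By Cauchy–Schwarz and (2.4), its $\ell_1$ norm is at most $C|g^{(i-1)}-g^\circ|\,|e^{(i)}|\le Q\rho_i\sqrt k$. So (c) applies.

When $i=0$, the third term has Euclidean norm at most $C\sqrt k$ and $\ell_1$ norm at most $Ck$, by (2.3). Again (c) applies.

Now let $i\ge1$, and abbreviate $g=g^{(i-1)}$ and $e=e^{(i-1)}$. The $\lceil k\rceil$ largest coordinates of $e$ have joint norm at most $Q\rho_i$. Hence fewer than $\lceil k\rceil$ coordinates exceed

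$$\tau=Q\rho_i/\sqrt k=Q\eta^i$$

in absolute value. Let $\tilde e$ be $e$ with each coordinate clipped to $[-\tau,\tau]$. The difference $R(g,e)-R(g,\tilde e)$ has fewer than $\lceil k\rceil$ nonzero coordinates and norm at most $Q\rho_i$, so (c) applies to it.

Finally, $R(g,\tilde e)$ belongs to the set

$$\mathcal R=\big\{R(g',\tilde e'):\ |g'-g^\circ|\le C\sqrt k,\ e'\in\mathcal E^{(i-1)}\big\}.$$

Its elements have norm at most $C\tau\cdot Q\rho_{i-1}\le Q\rho_i$. By (2.3), the map defining $\mathcal R$ is $C\tau^2$-Lipschitz in $g'$ and $C\tau$-Lipschitz in $e'$. The Sudakov–Fernique inequality gives

$$w(\mathcal R)\le C\tau^2\sqrt{kW}+C\tau\,w(\mathcal E^{(i-1)})+Q\rho_i\le Q\eta^{2i-1}k+Q\rho_i .$$

Since $2i-1\ge i$, this is at most $Q\rho_i\sqrt k$. ∎

Apply (d) once more, to $Y_L^{(D)}$ and the output weights. Together with (2.2), this shows that at every typical question, and for every $\phi$ in the ball,

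$$\big|F_\phi(x)-g^{(D)}_{L+1}(x)\big|\le Q\rho_{D+1}.\tag{2.6}$$

### 2.5 Each Newton step adds one level

Fix $\phi^\circ$ and $\phi$, and let $x$ range over the typical questions. Say that a function *has level $i$* if, for each constant $C_1$, it is uniformly within $W^{-C_1}$ of a level $i$ net with the following bounds, where $C_2$ may depend on $C_1$:

- The degree is at most $T^{C_2}$, and the polynomial coefficients are at most $\exp(T^{C_2})$.
- The numbers of inputs and neurons, the weights, and the values of the inputs are at most $W^{C_2}$.

We first show that $g^{(0)}$ has level 0. The coordinates of $g^\circ$ lie in $[-B+1,B-1]$ with $B=C\sqrt T$. By (1.2), truncated Chebyshev series of degree $O(B\log W)$ approximate $\sigma$ and $\sigma'$ on $[-B,B]$ to within any fixed negative power of $W$. Substitute these polynomials layer by layer. Each layer magnifies errors by at most $W^C$. So the coordinates of $g^\circ$, $\sigma(g^\circ)$, and $\sigma'(g^\circ)$ have level 0. By (2.1), each coordinate of $g^{(0)}$ is a polynomial of bounded degree in these quantities and $x$, with coefficients of total magnitude at most $W^C$. It too has level 0.

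Next we record three closure properties.

1. Level $i$ is closed under linear combinations with at most $W^C$ terms and coefficients at most $W^C$.
2. A function of two level $i-1$ functions has level $i$, provided its values and its Lipschitz constant are at most $W^C$ on the relevant square. To see this, extend it periodically and take a Fejér mean. Then replace each sinusoid by a piecewise linear interpolant, which is a sum of neurons. All the bounds are polynomial in $W$.
3. The product of two level $i$ functions has level $i$. This is clear for $i=0$. For $i\ge1$, expand into products of two top-layer neurons and apply property 2 to each.

By (2.1), $g^{(i)}$ is a polynomial of bounded degree in $x$, $g^{(i-1)}$, $\sigma(g^{(i-1)})$, and $\sigma'(g^{(i-1)})$. By induction, it has level $i$.

There is a refinement when all questions lie within $W^{-\alpha}$ of a fixed question $x_0$ and $T\le W^\alpha$. We may then also require of a typical $x$ that every coordinate of $g^\circ(x)-g^\circ(x_0)$ be at most $C\sqrt T\,W^{-\alpha}\le CW^{-\alpha/2}$. Taylor polynomials of bounded degree then replace the Chebyshev series.

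Combining this with (2.6), we have proved the main theorem.

**Theorem 1.** *Let $0\le D\le L$, $1\le k\le W$, and $\log W\le T\le W$. Each question in the unit ball is typical with probability at least $1-e^{-T}$ over $\phi^\circ$. For every $\phi$ with $S(\phi)\le k$, there is a level $D$ net $G$, of degree at most $T^C$ and size at most $\exp(T^C)$, such that*

$$|F_\phi(x)-G(x)|\le T^C\sqrt k\,(k/W)^{(D+1)/2}$$

*at all typical questions. The net $G$ has at most $W^C$ neurons.*

*If the questions are confined to a ball of radius $W^{-\alpha}$ and $T\le W^\alpha$, then $G$ can be given degree $O(1)$ and size $W^{O(1)}$, with constants depending also on $\alpha$.*

## 3. Why a shallow net is a probable one

Let $G$ be a level $D$ net of degree $r\ge1$ and size $s\ge1$, with $D\le L-1$. Questions now range over $X$. Put $Q_0=s\,d^r e^{r^2}\log W$. In this section $Q$ denotes any quantity bounded by $Q_0^C$, and $W$ is assumed to exceed a sufficiently large power of $Q_0$.

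We draw a net from the prior one layer at a time. To each layer we add a shift, determined by the earlier layers, so that the result imitates $G$. A *read-out* of layer $l$ is a vector $v$, regarded as the function $v\cdot\bar h_l(x)$. Each of the boundedly many probabilistic estimates below can be made to hold, for all $2^d$ questions at once, with probability as close to one as we like.

### 3.1 The polynomial inputs

The first layer is not shifted. Appendix A shows that each input polynomial $p$ can be written on $X$ as

$$p(x)=p_0+E\,[u(w,b)\,\sigma(w\cdot x+b)],\qquad |p_0|+Eu^2\le Q,\tag{3.1}$$

where $(w,b)$ is standard Gaussian.

Clip $u$ at $\pm W^{1/4}$. By Hölder's and Chebyshev's inequalities, this changes (3.1) by at most $QW^{-1/8}$. Now replace the expectation by the average over the $W$ neurons. The summands are subgaussian with constant $CW^{1/4}$, so the further error is at most $QW^{-1/4}$, uniformly over questions and inputs. Thus each input has a read-out with error at most $QW^{-1/8}$. By Markov's inequality, these read-outs have squared norm at most $Q$.

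### 3.2 The hidden layers

Put $n_i=\lceil W^{1-i/(D+1)}\rceil$. We arrange that each neuron in layer $i$ of $G$ has an accurate read-out from layer $i+1$, of squared norm at most $QW/n_i$. Section 3.1 does this for $i=0$.

Every shift will have Euclidean norm at most $\sqrt W$, so $|h_l|\le C$ throughout. The unshifted weights therefore contribute at most $Z=C\sqrt{d+\log W}$ to any preactivation. Appendix A provides a combination of neurons that tolerates this contribution:

$$\Big|\max(t,0)-c_0-\sum_jc_j\,\sigma(a_jt+b_j+z_j)\Big|\le\delta\quad\text{whenever }|t|\le B,\ |z_j|\le Z.\tag{3.2}$$

The number of terms and all the coefficients are polynomial in $B$, $Z$, and $1/\delta$. Take $B\le Q$ large enough to cover the preactivations of $G$, and take $\delta=(10Ls^{2L+2})^{-1}$.

The preactivation of a neuron in layer $i$ of $G$ already has a read-out $v$ of squared norm at most $QW/n_{i-1}$. For each term of (3.2), choose $n_i$ unused rows of $A_{i+1}$. Add $a_jv$ to each of them, and add $b_j$ to its bias. There are enough rows because $Qn_1\le W$.

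Averaging the $n_i$ copies of (3.2) gives the new read-out. It has at most $Qn_i$ entries of the form $c_j\sqrt W/n_i$, together with $c_0$. Its squared norm is thus at most $QW/n_i$. The squared norm of the whole shift is at most

$$Q\,n_i\,W/n_{i-1}\le QW^{D/(D+1)}.$$

At each layer the error is multiplied by at most $s^2$ and increased by $\delta$. We obtain a read-out $v$ of layer $D+1$ that is within $1/4$ of $G$ on $X$. Its squared norm is at most $QW/n_D\le QW^{D/(D+1)}$.

### 3.3 The remaining layers

Any further hidden layers are left unshifted. Given a read-out $v$ of layer $l-1$, use $v'=(A_lv/\sqrt W,\,0)$ for layer $l$. Then $|v'|\le C|v|$. Gaussian integration by parts gives

$$E\,[v'\cdot\bar h_l]=(v\cdot\bar h_{l-1})\,E\sigma'(t\xi),\qquad t=|\bar h_{l-1}|\in[1,C].$$

By (1.3), the factor $E\sigma'(t\xi)=E[\xi\sigma(t\xi)]/t$ is at least $c$. By Bernstein's inequality, the deviation from the mean is at most $C|v|\sqrt{d/W}$ on $X$. This is as small as we like.

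So the last read-out $v$ satisfies $\mathrm{sign}(G(x))\,v\cdot\bar h_L(x)\ge c$ wherever $|G(x)|\ge1$. Shift the output weights by $(Z+1)v/c$. Then $\mathrm{sign}(G(x))F_\phi(x)\ge1$ at all those questions.

If any required norm bound fails along the way, make no further shifts. The construction succeeds with probability at least $1/2$. By the chain rule, the relative entropy $K$ of the shifted law with respect to the prior is half the expected total squared shift. So $K\le QW^{D/(D+1)}$. An event of probability at least $1/2$ under the shifted law has prior probability at least $e^{-2K}/4$. This proves the converse of theorem 1.

**Theorem 2.** *Let $G$ be a level $D$ net of degree $r\ge1$ and size $s\ge1$, with $D\le L-1$. Put $Q_0=s\,d^re^{r^2}\log W$, and suppose that $W\ge Q_0^C$. With prior probability at least*

$$\exp\big(-Q_0^C\,W^{D/(D+1)}\big),$$

*we have $\mathrm{sign}(G(x))F_\phi(x)\ge1$ for every $x\in X$ with $|G(x)|\ge1$.*

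## 4. Occam's razor and convergent guessing

This section first relates the two costs to numbers of examples. It then computes their dependence on the width, gives two examples, and turns to backpropagation.

### 4.1 The two costs count examples

Let a learning set consist of $m$ independent questions drawn from $\nu$, labelled by $f$. Let $N(\phi)$ be the number of them that $\phi$ misses. In place of Wolpert's hard restriction on defining sets, we weight the prior by $e^{-N(\phi)}$. Write $E_{\rm guessing}(m)$ for the expected error of a net drawn from the weighted distribution.

We use a standard inequality (see [5]). For any distribution $\hat\pi$ depending on the learning set, and any fixed distribution $\pi$,

$$(1-1/e)\,m\,E\,\hat\pi(\mathrm{err})\le E\,\big[\hat\pi(N)+\mathrm{KL}(\hat\pi\|\pi)\big].\tag{4.1}$$

It follows from the variational formula for relative entropy and the bound $Ee^{-N(\phi)}\le e^{-(1-1/e)m\,\mathrm{err}(\phi)}$. It holds for any definition of a miss.

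Take $\pi$ to be the prior. The weighted prior minimizes the bracket in (4.1). Comparing it with the prior conditioned on $\mathrm{err}\le\varepsilon$ gives the first statement below. The second holds because the weighted prior has density at most $e^m$:

$$E_{\rm guessing}(m)\le2(\varepsilon+I_\varepsilon/m),\qquad\quad E_{\rm guessing}(m)\le\varepsilon\ \Longrightarrow\ I_{2\varepsilon}\le m+1.\tag{4.2}$$

Apart from its dependence on $\varepsilon$, then, $I_\varepsilon$ is the number of examples needed for convergent guessing.

Given $n$ examples, *Occam's razor* chooses $\hat\phi$ to minimize $N(\phi)+\Lambda S(\phi)$ subject to $S(\phi)\le W$, where $\Lambda=C\log(Wn)$. Suppose that every $\|A_l^\circ\|\le4\sqrt W$. Appendix B shows that, for every $\phi$ with $S(\phi)\le W$,

$$E\,\nu\{fF_{\hat\phi}\le0\}\le4\Big(\mathrm{err}(\phi)+\frac{\Lambda S(\phi)+1}{n}\Big).\tag{4.3}$$

A bound of this order in the distance is due to Daniely and Granot [8]; the appendix gives a short proof in our setting. Combining (4.2), (1.4), and (4.3) yields an analogue of Wolpert's implication for a conventional simplicity measure.

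**Theorem 3.** *Suppose that $E_{\rm guessing}(m)\le\varepsilon$ and $2m+3\le W$. With probability at least $\frac12-Ce^{-cW}$ over $\phi^\circ$, Occam's razor on $n$ examples guesses the wrong sign with probability at most $8\varepsilon+C(m+1)\log(Wn)/n$.*

### 4.2 The staircase

Consider a sequence of problems $(f_d,\nu_d)$. Its *level* is the least $D$ with the following property. For every $\varepsilon>0$ there is a $B\ge1$ such that, for all large $d$, some level $D$ net $G$ of degree $(\log d)^B$ and size $\exp((\log d)^B)$ satisfies $\nu_d\{f_dG<1\}\le\varepsilon$.

Suppose the level is $D\le L-1$, and let $W=\lceil\exp((\log d)^A)\rceil$. If $A>2B+1$, then $Q_0=W^{o(1)}$. Theorem 2 and (1.4) give

$$S_\varepsilon\le2I_\varepsilon\le W^{D/(D+1)+o(1)}.$$

For the lower bound, let $D\ge1$. Choose $\varepsilon_0$ for which the defining property fails at level $D-1$, and let $\varepsilon\le\varepsilon_0/2$. Suppose that, for some small $\delta>0$ and all large $d$,

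$$S_\varepsilon<k:=W^{D/(D+1)-\delta}.$$

Apply theorem 1 with $D-1$ in place of $D$ and with $T=\log W$. With probability at least $3/4$, the atypical questions have $\nu_d$-measure at most $4/W$. With probability at least $1/2$, the ball contains a net of error at most $\varepsilon$. Choose $\phi^\circ$ for which both events occur.

The approximation error is $T^C(k^{D+1}/W^D)^{1/2}$, which tends to zero. Twice the approximating net therefore misses with probability at most $\varepsilon+4/W\le\varepsilon_0$. Its degree and the logarithm of its size are powers of $\log d$. This contradicts the choice of $\varepsilon_0$, and establishes the following.

**Theorem 4.** *Let $(f_d,\nu_d)$ have level $D\le L-1$, and let $W=\lceil\exp((\log d)^A)\rceil$. For every sufficiently small $\varepsilon>0$ and every sufficiently large $A$,*

$$\limsup_{d\to\infty}\frac{\log(1+S_\varepsilon)}{\log W}=\limsup_{d\to\infty}\frac{\log(1+I_\varepsilon)}{\log W}=\frac{D}{D+1}.$$

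### 4.3 Two examples

Parity is computed by one hidden layer of $O(d)$ neurons. Under the uniform distribution, the sign of a polynomial of degree $r$ agrees with parity with probability at most $\frac12+O(r/\sqrt d)$ [1]. So parity has level exactly 1, and for $L\ge2$ its exponent is $1/2$.

The second step of the staircase can be exhibited at polynomial width. Let $L\ge3$ and $W=d^A$, with $A$ large and fixed. Take $M=\lceil(\log d)^3\rceil$ disjoint blocks of $b=\lceil\log\log\log d\rceil$ bits. Let $f$ be the parity of the ANDs of the blocks. Let $\nu$ be uniform on these bits, with the other bits fixed. This $f$ has a level 2 net of degree 1 and polynomial size, so theorem 2 gives $I_0\le d^CW^{2/3}$.

The questions lie in a ball of radius $d^{-1/3}$. With $T=(\log W)^4$, all of them are typical with probability tending to one. If $S_0<W^{2/3}/(\log W)^C$, the last part of theorem 1 gives a level 1 net $G$, of bounded degree and size $W^{O(1)}$, with $fG\ge1$ on the support of $\nu$. Then some neuron of $G$, or the constant function, has correlation at least $W^{-O(1)}$ with $f$.

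We now follow Håstad and Goldmann [10]. Let player $j$, for $1\le j\le b$, see everything except the $j$th bit of each block. For large $d$ the degree is less than $b$, so every monomial is visible to some player. The players can thus evaluate a neuron, to within any fixed negative power of $W$, by broadcasting $O(b\log W)$ bits.

By [2], a function bounded by one and computed from $\ell$ broadcast bits has correlation at most $2^\ell\exp(-M/4^b)$ with $f$. Here this is smaller than every fixed negative power of $W$, a contradiction. So for large $d$,

$$W^{2/3}/(\log W)^C\le S_0\le2I_0\le d^C\,W^{2/3}.$$

### 4.4 Backpropagation

Run gradient descent from $\phi^\circ$ on any nonnegative differentiable objective $\mathcal L$, in the parameterization (1.1). Let the step sizes be $\alpha_i$, with total time $t=\sum\alpha_i$. Assume the usual descent condition, that step $i$ lowers the objective by at least $\frac12\alpha_i|\nabla\mathcal L(\phi_i)|^2$. By Cauchy–Schwarz, the final weights satisfy

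$$S(\phi)\le\Big(\sum_i\alpha_i\Big)\Big(\sum_i\alpha_i|\nabla\mathcal L(\phi_i)|^2\Big)\le2t\,\mathcal L(\phi^\circ).$$

The same bound holds for gradient flow. Theorem 1, with $T=\log W$, now gives a restriction that no amount of data can remove.

**Theorem 5.** *Let $1\le D\le L$. As long as $1+t\,\mathcal L(\phi^\circ)\le W^{D/(D+1)}/(\log W)^C$, the net produced by backpropagation is within $1/2$, at every typical question, of a level $D-1$ net of degree $(\log W)^C$ with at most $W^C$ neurons.*

## 5. Conclusions

Distance from the initial weights makes no reference to depth, and neither does the Gaussian prior. In a wide net, both nevertheless rank problems first by depth, and both charge $W^{D/(D+1)+o(1)}$ for level $D$. In this sense a conventional simplicity measure does track the guessing distribution, as Wolpert expected. The linear regime of wide nets is the lowest step of the resulting staircase.

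The results have limits. The depth $L$ is fixed, correct guesses must have a margin, and (1.2) excludes the unsmoothed ramp as the activation of the wide net. Theorem 5 is only a lower bound on time; it does not say that backpropagation finds the nets of theorem 2. Theorem 4 identifies the exponent with the level, but exhibiting problems of every level would require circuit lower bounds that are not proved here. Finally, this paper does not decide whether $I_\varepsilon$ and $S_\varepsilon$ agree to within a factor $W^{o(1)}$ for each individual function.

## Appendix A.

This appendix proves (3.1) and (3.2).

Let $\bar\sigma(b)=E\sigma(\xi+b)$, with $\xi$ standard Gaussian. For $x\in X$ and a set $J$ of $j\ge1$ coordinates, Gaussian integration by parts gives

$$E\Big[\mathrm{sign}\big(\bar\sigma^{(j)}(b)\big)\prod_{i\in J}w_i\ \sigma(w\cdot x+b)\Big]=\gamma_j\prod_{i\in J}x_i,\qquad\gamma_j=E|\bar\sigma^{(j)}(b)|.$$

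On $X$, a polynomial of degree $r$ reduces to at most $(d+1)^r$ multilinear monomials. So (3.1) follows once we show that $\gamma_j\ge e^{-Cj^2}$.

Since $\bar\sigma$ is not constant, $\gamma_1>0$. For $j\ge2$, let $\zeta=\bar\sigma$ in the sigmoidal case and $\zeta=\bar\sigma'$ in the ramp case. Then $\zeta$ is bounded and not constant. Fix two points at which its values differ by some $\Delta>0$.

Take $B=Cj$ with $C$ large. By Bernstein's inequality for polynomials, a polynomial of degree at most $j$ that is bounded by $\sup|\zeta|+\Delta$ on $[-B,B]$ varies by less than $\Delta/3$ between the two points. Hence no such polynomial is within $\Delta/3$ of $\zeta$ throughout $[-B,B]$. Taylor's formula with integral remainder then gives

$$B^j\int_{-B}^B|\bar\sigma^{(j)}|\ge\Delta/3 .$$

The Gaussian density on this interval is at least $ce^{-B^2/2}$, and the bound on $\gamma_j$ follows.

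For (3.2) in the ramp case, use the single term $\sigma(\Gamma t+z)/\Gamma$. Its error is at most $(Z+C)/\Gamma$.

In the sigmoidal case, rescale $\sigma$ affinely so that its limits are 0 and 1, and use

$$\beta\sum_{j=1}^{\lceil B/\beta\rceil}\sigma\big(\Gamma(t-j\beta)+z_j\big),\qquad \Gamma\ge4Z/\beta .$$

At most one index has $|t-j\beta|<\beta/2$. Every other term is within $C/(\Gamma\beta)$ of its limiting value. The total error is thus at most $C\beta+CB/(\Gamma\beta)$. In both cases, polynomially bounded parameters give error at most $\delta$. ∎

## Appendix B.

This appendix proves (4.3). Real noise added to the weights would bias the output. Complex noise does not, because the net is holomorphic in its weights.

Fix a question and a real $\phi$ with $S(\phi)\le W$. Let every weight perform an independent complex Brownian motion, starting from $\phi$, for time $1/\Lambda$. Stop if some preactivation, including the output, has moved by $\min(a/2,1/4)$. Stop also if some matrix has moved by $\sqrt W$ in operator norm.

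Before the stopping time, each preactivation is a holomorphic function of the weights. Its derivative with respect to $A_l$ is the outer product of its derivative with respect to $g_l$ and the vector $\bar h_{l-1}$. Both have norm at most $C$. By Itô's formula, the real and imaginary parts of the stopped preactivation are martingales with quadratic variation at most $C/\Lambda$.

So the first stopping rule is triggered with probability at most $CWe^{-c\Lambda}$. By Lévy's maximal inequality and Gaussian concentration, the second is triggered with probability at most $Ce^{-cW\Lambda}$. With $\Lambda=C\log(Wn)$, the sum is at most $1/(2n)$.

Let $\pi_\phi$ be the law of the unstopped weights at time $1/\Lambda$. Then $\mathrm{KL}(\pi_\phi\|\pi_{\phi^\circ})=\Lambda S(\phi)/2$. Say that a complex net misses $x$ unless its hidden preactivations lie in the strip and $f(x)\,\mathrm{Re}\,F(x)\ge1/2$.

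If $\phi$ does not miss $x$, a draw from $\pi_\phi$ misses it with probability at most $1/(2n)$. If $f(x)F_\phi(x)\le0$, the draw misses with probability at least $1/2$. Apply (4.1) with $\hat\pi=\pi_{\hat\phi}$ and $\pi=\pi_{\phi^\circ}$, and use the minimality of $\hat\phi$:

$$\tfrac12(1-1/e)\,n\,E\,\nu\{fF_{\hat\phi}\le0\}\le E\big[N(\hat\phi)+\Lambda S(\hat\phi)\big]+1\le n\,\mathrm{err}(\phi)+\Lambda S(\phi)+1 .$$

This implies (4.3). ∎
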